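# CONDITIONS FOR EFFICIENCY AND TERMINATION OF THE SEQUENTIAL k-MEANS PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The object of this paper is to obtain bounds for the k-means process of MacQueen [12] which do not deteriorate as the number of groups grows. The process takes $k$ independent observations from a distribution $p$ on Euclidean space $E_N$ as its first means, and averages each later observation into the nearest mean. MacQueen proposed it in the belief that its partitions have low within-class variance. He proved that, for fixed $k$, the variance converges to its value at some stationary configuration. This leaves the belief unsettled. For the uniform distribution on a square there are stationary configurations with all $k$ means on a midline, and their variance does not even tend to zero with $k$.

We show that the belief is correct, up to a constant factor, under wide conditions. Let $N\ge3$, and let $p$ have a density and a finite moment of some order greater than $2N/(N-2)$. Then the expected within-class variance, at every stage of the process, is at most a constant times the least possible for $k$ classes. The constant depends on $p$ but not on $k$. In these dimensions the result covers every distribution admitted in MacQueen's convergence theorem. It holds in all dimensions if $p$ is carried by a convex body and has a density bounded away from zero there. If $N\ge3$ and $p$ is log-concave with scalar covariance matrix, the constant is *absolute*, depending on neither $p$, $N$, nor $k$.

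The same idea answers a question about the program which MacQueen actually used. That program starts a new group at any observation farther than $R$ from all the means, and merges means which come closer than $C$. Since a mean may wander away from its starting place, the creation of groups might go on forever. We prove that for every distribution of bounded support it stops with probability one, provided $C$ is zero or is below an explicit positive bound depending on $p$ and $R$. Some such restriction on $C$ is necessary.

The results on efficiency are stated in section 2.1 and proved in section 2.2. In the cases treated, the $k$ random starting points already give a variance of the right order. The difficulty is to show that the process, which is not a descent method, keeps this order forever. An example in section 2.3 shows that from other starting points it can lose a factor proportional to $k$. Coarsening and refining are treated in section 3.

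Work on the process since 1967 has mostly regarded it as a stochastic gradient method, following Bottou and Bengio [3]. Tang and Monteleoni [18] and Dasgupta, Mahajan, and So [4] prove convergence to stationary configurations for fixed $k$, with modified step sizes. Ackerman and Dasgupta [1] treat well separated clusters. Comparisons with the optimum are known for other sequential methods, such as that of Liberty, Sriharsha, and Sviridenko [11], in which the centers do not move. We know of no earlier comparison, uniform in $k$ and without separation assumptions, for the original process. Whether a sequential procedure forms only finitely many groups is one of the stability questions discussed by Moore [14]. For a batch analogue of refining, Kulis and Jordan [10] obtain convergence from the decrease of a penalized variance, and we use such a penalty in section 3.3.

Our starting point is that the accumulated within-group sum of squares bounds the sample error of the current means. Mairal, Bach, Ponce, and Sapiro [13] used this kind of comparison, with a uniform law of large numbers, to prove convergence of online dictionary learning for dictionaries of fixed size. Here it must be made uniform in $k$, and accurate on the scale of a single group. For this we adapt the nested partitions of Dudley [6] and of Dereich, Scheutzow, and Schottstedt [5]. In the log-concave case we also use conditioning on noisy observations, as in the localization method of Eldan [7], and a random coding estimate of the type found in Hayashi [8].

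## 2. K-means; efficiency

2.1. *Preliminaries.* Let $z,z_1,z_2,\cdots$ be independent with distribution $p$, and let $E|z|^2<\infty$. For a finite nonempty set $x$, let $d(\xi,x)$ be the distance from $\xi$ to $x$, and put

$$W(x)=\int d(\xi,x)^2\,dp(\xi),\qquad \hat W_n(x)=\frac1n\sum_{i=1}^n d(z_i,x)^2. \tag{2.1}$$

Let $W_k^*$ be the infimum of $W$ over sets of at most $k$ points. The minimum distance partition relative to $x$ has within-class variance at most $W(x)$, and no partition into $k$ classes has variance less than $W_k^*$.

The process starts with the groups $\{z_1\},\cdots,\{z_k\}$. Each later point joins the group whose mean is nearest, ties going to the lowest index. The *weight* of a mean is the size of its group. For $n\ge k$ we write $x^n$ for the means after $n$ points in all. We put $\|Y\|_q=(E|Y|^q)^{1/q}$. The letters $K$ and $c$ denote positive constants which may change from line to line.

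THEOREM 1. (a) *Let $s>2$ and $2s/(s-2)<q<\infty$. Suppose that for every $m\ge1$ there is a set $Y$ of at most $m$ points with $\|d(z,Y)\|_q\le Am^{-1/s}$. Then, with $K$ depending only on $s$ and $q$,*

$$EW(x^n)\le KA^2k^{-2/s}\qquad\text{for all } n\ge k\ge1. \tag{2.2}$$

(b) *Let $p$ have a density. Suppose either that $N\ge3$ and $p$ has a finite moment of some order greater than $2N/(N-2)$, or that the density vanishes outside a convex body and is bounded away from zero on it. Then, with $K$ depending only on $p$,*

$$EW(x^n)\le KW_k^*\qquad\text{for all } n\ge k\ge1. \tag{2.3}$$

THEOREM 2. *There is an absolute constant $K$ with the following property. If $N\ge3$ and $p$ has a log-concave density, with covariance matrix $\Sigma$ of largest eigenvalue $\Lambda$, then*

$$EW(x^n)\le K\,\frac{\Lambda}{(\det\Sigma)^{1/N}}\,W_k^*\qquad\text{for all } n\ge k\ge1. \tag{2.4}$$

*In particular, $EW(x^n)\le KW_k^*$ when $\Sigma$ is a multiple of the identity.*

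By Fatou's lemma the same bounds hold for $E\liminf_nW(x^n)$, and hence for the limit $W_\infty$ of [12].

We shall use four published results. Write $D(\nu\|\mu)$ for relative entropy, and $\tau(\mu,\nu)$ for the least value of $\|X-X'\|_2$ when $X$ and $X'$ have distributions $\mu$ and $\nu$.

(A) (Pierce and Zador; see [16], theorem 5.2.) If $1\le q<q'$, then for each $m\ge1$ some set $Y$ of at most $m$ points satisfies $\|d(z,Y)\|_q\le K(N,q,q')\|z\|_{q'}m^{-1/N}$. If $p$ has a density and a finite moment of order greater than 2, then $k^{2/N}W_k^*$ has a finite positive limit.

(B) (Borell [2].) If $p$ is log-concave, then $\|z\|_8\le K\|z\|_2$ with $K$ absolute.

(C) (Talagrand's inequality, in the form given in [15].) If the density of $\mu$ is a log-concave function times $\exp(-|\xi-y|^2/2\sigma^2)$, then $\tau(\mu,\nu)^2\le2\sigma^2D(\nu\|\mu)$ for every $\nu$.

(D) (Klartag and Lehec [9].) A log-concave density with covariance $\Sigma$ has differential entropy at least $\frac12\log\det\Sigma-KN$, with $K$ absolute.

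2.2. *Proofs.* Let $S_n$ be the sum of the squared distances of $z_1,\cdots,z_n$ from the current means of their own groups. If $z_{n+1}$ joins a group of weight $w$, then

$$S_{n+1}=S_n+\frac{w}{w+1}\,d(z_{n+1},x^n)^2,\qquad\text{while}\qquad n\hat W_n(x^n)\le S_n. \tag{2.5}$$

The first relation is the usual updating formula. The second holds because each point is at least as close to the nearest mean as to its own. Together they show that $ES_n/n$ can grow only to the extent that the sample understates $W(x^n)$.

LEMMA 1. *Let $0<a\le1$ and $b>0$. Suppose that for all $n\ge k$,*

$$(EW(x^n))^{1/2}\le\big(1+(k/n)^a\big)\,(E\hat W_n(x^n))^{1/2}+b\,(k/n)^a. \tag{2.6}$$

*Then $EW(x^n)\le7e^{6/a}b^2$ for all $n\ge k$.*

PROOF. Put $s_n=ES_n/n$ and $\epsilon_n=(k/n)^a\le1$. Squaring (2.6) and using (2.5), we get $EW(x^n)\le s_n+6\epsilon_n(s_n+b^2)$. Also $(n+1)s_{n+1}\le ns_n+EW(x^n)$, since $z_{n+1}$ is independent of $x^n$. Hence

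$$s_{n+1}+b^2\le(s_n+b^2)\Big(1+\frac{6\epsilon_n}{n+1}\Big). \tag{2.7}$$

The inequality $1-t\le(1-t^a)/a$, with $t=n/(n+1)$, gives $\epsilon_n/(n+1)\le(\epsilon_n-\epsilon_{n+1})/a$. Since $s_k=0$, it follows that $s_n+b^2\le e^{6/a}b^2$. This proves the lemma.

For theorem 1 we verify (2.6) by moving the mass of $p$ onto the sample points, allowing each of them to take a little more than its share.

LEMMA 2. *Let $P_0,\cdots,P_J$ be finite partitions of the support of $p$, each refining the one before, with $P_0$ trivial. Let $c_j$ be a map into $E_N$ which is constant on each cell of $P_j$, and put $r_j=\|z-c_j(z)\|_q$, where $2<q<\infty$. For $0<\epsilon\le1/2$ put $\beta_J=1$ and*

$$\beta_j=\sum_{Q\in P_{j+1}}p(Q)\exp(-\epsilon^2np(Q)/2),\qquad j<J. \tag{2.8}$$

*Then for any finite nonempty set $x$ depending on $z_1,\cdots,z_n$,*

$$(EW(x))^{1/2}\le(1+\epsilon)(E\hat W_n(x))^{1/2}+\Big(6\sum_{j=0}^J\beta_j^{1-2/q}r_j^2\Big)^{1/2}. \tag{2.9}$$

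PROOF. Let $p_n$ be the empirical distribution. Call a cell $Q$ *good* if $p_n(Q)\ge(1-\epsilon)p(Q)$. Let $j(\xi)$ be the largest $j$ such that the cells of $P_0,\cdots,P_j$ containing $\xi$ are all good.

Given the sample, we construct a pair $(\xi,\zeta)$ in which $\xi$ has distribution $p$, the distribution of $\zeta$ is at most $p_n/(1-\epsilon)$, and both points lie in the same cell of $P_{j(\xi)}$. Give each sample point the capacity $1/(n(1-\epsilon))$. For $j=J,J-1,\cdots,0$ and each $Q\in P_j$, spread the mass of $\{\xi\in Q:j(\xi)=j\}$ over the unused capacity in $Q$. This is always possible. If there is any such mass, $Q$ is good. All mass sent into $Q$ up to and including this step comes from $Q$, so it amounts to at most $p(Q)\le p_n(Q)/(1-\epsilon)$.

Now $d(\xi,x)\le d(\zeta,x)+|\xi-\zeta|$, and $(1-\epsilon)^{-1/2}\le1+\epsilon$. By Minkowski's inequality it remains to bound $E|\xi-\zeta|^2$. The event $[j(\xi)=j]$ has probability at most $\beta_j$, by Chernoff's bound for the binomial lower tail. On this event,

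$$|\xi-\zeta|^2\le2|\xi-c_j(\xi)|^2+2|\zeta-c_j(\zeta)|^2.$$

The unconditional distribution of $\zeta$ is at most $2p$. Hölder's inequality therefore bounds the contribution of the event by $6\beta_j^{1-2/q}r_j^2$, and the lemma follows.

We can now prove theorem 1. For part (a), take $\epsilon=\frac12(k/n)^{1/4}$, and let $J$ be the largest integer with $4^{sJ}\le\max(1,\epsilon^2n)$. Choose sets $Y_j$ of at most $4^{sj}$ points with $\|d(z,Y_j)\|_q\le2A4^{-j}$. Let $c_J(\xi)$ be a point of $Y_J$ nearest to $\xi$, and let $c_j(\xi)$ be a point of $Y_j$ nearest to $c_{j+1}(\xi)$, with a fixed rule for ties. The level sets of these maps form nested partitions. Since

$$|\xi-c_j(\xi)|\le2|\xi-c_{j+1}(\xi)|+d(\xi,Y_j),$$

downward induction gives $r_j\le4A4^{-j}$.

Each term of (2.8) is at most $1/(\epsilon^2n)$, so $\beta_j\le4^{-s(J-j-1)}$ for $j<J$. The hypothesis on $q$ says that $s(1-2/q)>2$. The sum in (2.9) is thus dominated by a geometric series, and the last term of (2.9) is at most

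$$KA4^{-J}\le KA(\epsilon^2n)^{-1/s}\le KAk^{-1/s}(k/n)^{1/(2s)}. \tag{2.10}$$

Lemma 1, with $a=\min(1/4,1/(2s))$, gives (2.2).

In part (b), we have $W_k^*\ge ck^{-2/N}$ by (A), so it suffices to prove $EW(x^n)\le Kk^{-2/N}$. Under the first hypothesis this follows from (A) and part (a) with $s=N$. Under the second, map a cube onto the convex body by a bi-Lipschitz map, and let $P_j$ consist of the images of its $4^{Nj}$ equal subcubes. These cells have diameter at most $K4^{-j}$ and probability at least $c4^{-Nj}$. With $s=N$, $q=4$, and $\epsilon,J$ as before, we obtain $r_j\le K4^{-j}$, and $\beta_j\le\exp(-c4^{N(J-j-1)})$ for $j<J$. So (2.10) holds again, and lemma 1 applies. This proves theorem 1.

The constant just obtained grows with the dimension. To avoid this in theorem 2 we replace cells by conditional distributions, on which distances are sharply concentrated. For the rest of section 2.2 all constants are absolute.

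Translate and scale so that $Ez=0$ and $\Lambda=1$, and put $b=N^{1/2}k^{-1/N}$. If $x$ has at most $k$ points, the differential entropy of $z$ exceeds that of its displacement from the nearest point of $x$ by at most $\log k$. It is therefore at most $\log k+\frac N2\log(2\pi eW(x)/N)$. By (D), $W_k^*\ge c(\det\Sigma)^{1/N}b^2$. Thus we have to prove

$$EW(x^n)\le Kb^2. \tag{2.11}$$

For $3\le N<16$ this follows from (A), (B), and theorem 1(a) with $s=N$ and $q=7$. Moreover,

$$W(x^n)\le N+\min_j|x_j^n|^2\le N+\frac1n\sum_{i\le n}|z_i|^2,$$

so that $EW(x^n)\le2N$. This gives (2.11) when $k<10^N$. We may therefore assume $N\ge16$ and $k\ge10^N$.

Let $G$ be an independent standard normal vector, and let $\varphi_\sigma$ be the density of $\sigma G$. Let $f_\sigma$ be the density of $z+\sigma G$, and let $p_\sigma(\cdot|y)$ be the conditional distribution of $z$ given $z+\sigma G=y$. The density $f_\sigma$ is log-concave, being a convolution of log-concave densities, and (C) applies to $p_\sigma(\cdot|y)$. Define

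$$\hat f_\sigma(y)=\frac1n\sum_{i=1}^n\varphi_\sigma(y-z_i),\qquad \nu_\sigma=\int p_\sigma(\cdot|y)\,\hat f_\sigma(y)\,dy. \tag{2.12}$$

Put $\sigma_0=10k^{-1/N}\le1$ and $\tilde W(x)=\int d(\xi,x)^2\,d\nu_{\sigma_0}(\xi)$. The next two lemmas serve to compare $W$ with $\tilde W$, and $\tilde W$ with $\hat W_n$.

LEMMA 3. *Under these assumptions, $\|\tau(p,\nu_{\sigma_0})\|_2\le Kb(k/n)^{1/16}$.*

PROOF. Let $\sigma\le1$ and $Y=z_1+\sigma G$. By symmetry, $ED(\hat f_\sigma\|f_\sigma)=E\log(\hat f_\sigma(Y)/f_\sigma(Y))$. Jensen's inequality in $z_2,\cdots,z_n$, followed by $\log(1+t)\le t^{1/2}$, gives

$$ED(\hat f_\sigma\|f_\sigma)\le E\log\Big(1+\frac{\varphi_\sigma(0)}{nf_\sigma(Y)}\Big)\le n^{-1/2}(2\pi\sigma^2)^{-N/4}\int f_\sigma^{1/2}. \tag{2.13}$$

Let $f_\sigma$ have its maximum at $y_0$. Integrating $f_\sigma((y+y_0)/2)\ge(f_\sigma(y)f_\sigma(y_0))^{1/2}$ shows that $\int f_\sigma^{1/2}\le2^Nf_\sigma(y_0)^{-1/2}$. The covariance of $f_\sigma$ is at most twice the identity, so its entropy is at most $\frac N2\log(4\pi e)$. Hence $f_\sigma(y_0)\ge(4\pi e)^{-N/2}$, and (2.13) is at most $n^{-1/2}(10/\sigma)^{N/2}$.

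Put $\sigma_j=2^j\sigma_0$, and choose $J$ so that $1/2<\sigma_J\le1$. We have shown that

$$D_j:=ED(\hat f_{\sigma_j}\|f_{\sigma_j})\le2^{-jN/2}(k/n)^{1/2},\qquad0\le j\le J. \tag{2.14}$$

Next fix the sample. Let $P$ be the joint distribution of $X$, $Y=X+\sigma G$, and $Y'=Y+\sqrt3\,\sigma G'$, where $X$ has distribution $p$ and $G'$ is a further independent standard normal vector. Let $\hat P$ have density $\hat f_\sigma(Y)/f_\sigma(Y)$ with respect to $P$. Under $\hat P$, the point $X$ has distribution $\nu_\sigma$ and $Y'$ has density $\hat f_{2\sigma}$.

Consider the relative entropy of the $\hat P$-conditional distribution of $X$ given $Y'$, with respect to $p_{2\sigma}(\cdot|Y')$. By the chain rule its $\hat P$-average is at most $D(\hat P\|P)=D(\hat f_\sigma\|f_\sigma)$. Applying (C) for each value of $Y'$ and averaging, we find

$$\tau(\nu_\sigma,\nu_{2\sigma})^2\le8\sigma^2D(\hat f_\sigma\|f_\sigma).$$

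By (2.14) and the triangle inequality, $\|\tau(\nu_{\sigma_0},\nu_{\sigma_J})\|_2\le K\sigma_0(k/n)^{1/4}$.

Finally, given the sample, couple $\nu_{\sigma_J}$ and $p$ so that the two points differ as seldom as possible. By Pinsker's inequality they differ with unconditional probability at most $D_J^{1/2}$. Each has unconditional distribution $p$. By Schwarz's inequality, (B), and $N\ge16$,

$$E\tau(\nu_{\sigma_J},p)^2\le KND_J^{1/4}\le KN4^{-J}(k/n)^{1/8}.$$

Since $2^{-J}\le2\sigma_0$, the lemma follows.

LEMMA 4. *Under the same assumptions, with $\epsilon=(k/n)^{1/4}$,*

$$(E\tilde W(x^n))^{1/2}\le(1+\epsilon)(E\hat W_n(x^n))^{1/2}+Kb(k/n)^{1/8}. \tag{2.15}$$

PROOF. Write $\sigma=\sigma_0$ and $\theta=\epsilon/(2\sigma^2)$. Fix a finite nonempty set $u$, and put $g=d(\cdot,u)$ and $F(y)=\int g^2\,dp_\sigma(\cdot|y)$. Since $g$ has Lipschitz constant 1, (C) shows that for every $\nu$,

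$$F(y)\le(1+\epsilon)\int g^2\,d\nu+(1+\epsilon^{-1})\,2\sigma^2D(\nu\|p_\sigma(\cdot|y)).$$

Choosing $d\nu$ proportional to $e^{-\theta g^2}dp_\sigma(\cdot|y)$ turns this into

$$\int e^{-\theta g^2}\,dp_\sigma(\cdot|y)\le e^{-\theta F(y)/(1+\epsilon)}.$$

Consequently $E\exp\{\theta[F(z+\sigma G)/(1+\epsilon)-g(z)^2]\}\le1$. Use Jensen's inequality to move the average over $G$ into the exponent, and multiply over the $n$ sample points. The result is

$$Ee^{Z(u)}\le1,\qquad\text{where}\quad Z(u)=\theta n\Big[\frac{\tilde W(u)}{1+\epsilon}-\hat W_n(u)\Big]. \tag{2.16}$$

We now let $u$ range over the finite nonempty subsets of the cubic lattice of mesh $h=(k/n)k^{-1/N}$. The numbers $\pi(v)=(h/4)^Ne^{-|v|^2/2}$ have sum at most 1 over this lattice. Put

$$H(u)=k-\sum_{v\in u}\log(k\pi(v))=k+\sum_{v\in u}\Big(\frac{|v|^2}2+N\log\frac{4n}k\Big). \tag{2.17}$$

Then $\sum_ue^{-H(u)}\le e^{-k}\prod_v(1+k\pi(v))\le1$. By (2.16), every *random* such set $u$ satisfies $Ee^{Z(u)-H(u)}\le1$.

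Take $u$ to be $x^n$ rounded to the lattice. Jensen's inequality gives $EZ(u)\le EH(u)$. Each mean has norm at most that of some member of its group, and the groups are disjoint. Hence

$$\sum_j|x_j^n|^2\le\Big(k\sum_{i\le n}|z_i|^4\Big)^{1/2}.$$

By (B) and (2.17), $EH(u)\le KN(kn)^{1/2}$. It follows that

$$E\tilde W(u)\le(1+\epsilon)E\hat W_n(u)+Kb^2(k/n)^{1/4}.$$

Rounding changes no distance by more than $hN^{1/2}=bk/n$, so (2.15) follows.

For every $x$ we have $W(x)^{1/2}\le\tilde W(x)^{1/2}+\tau(p,\nu_{\sigma_0})$. Lemmas 3 and 4 therefore give (2.6), with $a=1/16$ and with $Kb$ in place of $b$. Lemma 1 yields (2.11), and theorem 2 is proved.

2.3. *Remarks.* There is no general principle that the process preserves the quality of its starting points. Let $k=2N$, let $e_1,\cdots,e_N$ be the unit vectors, and let $t$ be small. Put mass $t^{N+1}$ at the origin, mass $t^i$ at $e_i$, and equal shares of the remainder at the points $1.4e_i$. Start with means of weight one at the points $1.4e_i$ and $(1-\epsilon_i)e_i$, where $2t^{N+1}>\epsilon_1>\cdots>\epsilon_N>t^{N+1}$. As $t\to0$, the initial value of $W$ is asymptotic to $t^{N+1}$.

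Consider the event that, of the points $0,e_1,\cdots,e_N$, the first $i$ to appear are $e_1,\cdots,e_{i-1},0$, in this order. These events are disjoint, and the $i$-th has probability asymptotic to $t^{N+1-i}$. On it the origin captures the mean at $(1-\epsilon_i)e_i$. From then on a single mean serves both $e_i$ and $1.4e_i$, so that $W\ge(0.16+o(1))t^i$. The expected limiting value of $W$ is thus at least $0.08k+o(1)$ times the initial value.

The restrictions on moments and dimension are already needed at $n=k$. If $P[|z|>t]=t^{-q}$ for large $t$, with $2<q<2N/(N-2)$, then $EW(x^k)\ge ck^{2/q-1}$, which is of larger order than $W_k^*$. For the standard normal density $f$ in the plane, each $\xi$ with $|\xi|^2\le\log k$ has $Ed(\xi,x^k)^2\ge c/(kf(\xi))$, so that $EW(x^k)\ge ck^{-1}\log k$. Whether the *limit* is efficient in such cases is not decided here. Our constants are large, and no attempt has been made to reduce them.

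Theorems 1 and 2 also hold if the points after the first $k$ are processed in batches of prescribed sizes, as in Sculley [17], with the means recomputed only between batches. If a batch takes the sample size from $n$ to $n'$, then $S_{n'}\le S_n+\sum_{n<i\le n'}d(z_i,x^n)^2$. The factor $1/(n+1)$ in (2.7) becomes $1-n/n'$, and the rest is unchanged.

## 3. Coarsening and refining

3.1. *Termination of the program.* The program of [12], section 3.1, has parameters $R>0$ and $C\ge0$. A new point farther than $R$ from every mean becomes a mean of weight one; we call this a *birth*. Any other point joins the nearest group as before. At the start, and after each point, the two closest groups are combined, repeatedly, until no two means are less than $C$ apart. Each such combination is a *merger*. The means and their weights form the *state* of a Markov chain.

Let $p$ have bounded support $\Omega$, of diameter $\Delta>0$. No density is assumed. All means lie in the convex hull of $\Omega$. With $B(y,r)$ the closed ball, put

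$$\mu(r)=\inf_{y\in\Omega}p(B(y,r)),\qquad\mu^*=\sup_{y\in E_N}p(B(y,2R)),\qquad C_0=\frac{R\,\mu(R/4)}{16\mu^*}. \tag{3.1}$$

Compactness gives $\mu(r)>0$ for all $r>0$, so that $0<C_0\le R/16$.

THEOREM 3. *If $p$ has bounded support and $0\le C\le C_0$, then with probability one there are only finitely many births and mergers.*

3.2. *Proof for $C=0$.* In this case there is no bound in advance on the number of means, so we need an estimate which is uniform over all states. For the chain started in a given state, let $W_t$ be the value of $W$ after $t$ further points, and put $L=\limsup_tW_t$.

LEMMA 5. *For each $\eta>0$ there is a $T$ such that, from every state,*

$$P\big[L\le\max_{0\le t<T}W_t+\eta\big]\ge1/2. \tag{3.2}$$

PROOF. Let $d_i$ be the distance of the $i$-th new point from the means present on its arrival, and let $\hat W_t$ refer to the new points only. Regard an initial mean of weight $w$ as a group of $w$ coincident points. A birth adds nothing to the within-group sum of squares, so (2.5) shows that the means after $t$ steps have $\hat W_t\le t^{-1}\sum_{i\le t}d_i^2$. With $A_t=t^{-1}\sum_{i<t}W_i$, we obtain

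$$W_t\le A_t+b_t,\qquad b_t=\Big|\frac1t\sum_{i=1}^t(d_i^2-W_{i-1})\Big|+\sup_x|W(x)-\hat W_t(x)|, \tag{3.3}$$

where $x$ ranges over all finite nonempty subsets of the convex hull of $\Omega$.

The first term of $b_t$ involves an average of bounded martingale differences. In the second, the functions $d(\cdot,x)^2$ are bounded by $\Delta^2$ and have Lipschitz constant $2\Delta$ on $\Omega$. Both terms therefore tend to zero a.s. Dividing $\Omega$ by cubes of side $h\le1$ gives $Eb_t\le K(h+h^{-N/2}t^{-1/2})$. Hence $Eb_t\le Kt^{-1/(N+2)}$, with $K$ independent of the state.

By (3.3), $A_{t+1}\le A_t+b_t/(t+1)$. Thus $L\le A_T+\sum_{t\ge T}b_t/(t+1)$, and Markov's inequality proves the lemma.

A birth lowers $W$ by a definite amount. To use lemma 5 we must make this gain last for $T$ steps, even though the other means may be light and easily moved. Put $\eta=R^2\mu(R/9)/108$.

LEMMA 6. *There is a $\rho>0$ with the following property. Let $x$ be a state, let $z\in\Omega$ satisfy $d(z,x)>R$, and let $x+z$ be the state after a birth at $z$. Then for every real $v$, either*

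$$P_x\big[\sup_tW_t>v\big]\ge\rho\qquad\text{or}\qquad P_{x+z}[L\le v-2\eta]\ge\rho. \tag{3.4}$$

PROOF. Take $T$ from lemma 5. Choose $0<\alpha\le R$ with $8\alpha\Delta\le\eta$, and an integer $M\ge2$ with $\Delta T/M\le\alpha/2$. Put $\delta=\alpha/(40M)$. Choose $y_1,\cdots,y_m\in\Omega$ so that every point of $\Omega$ is within $\alpha$ of one of them.

We compare two chains. The first starts from $x$. The second starts from $x+z$ and begins by receiving $M$ points in $B(z,\delta)$, all of which join the new mean. After this both chains receive the same points, in $m$ stages to be described.

We maintain a list of points called *anchors*. Each anchor has, in the second chain, a set of *guards*: means within $\alpha/2$ of it, of total weight at least $M$. The first anchors are $z$, guarded by the new mean, and those means of $x$ which have weight at least $M$, each guarding itself. Between stages, every mean which is not a guard will be a mean of $x$, in its original position and of weight less than $M$.

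At stage $i$ put $y=y_i$, and let $d$ be the distance from $y$ to the means of the first chain. If some anchor is within $d+\alpha$ of $y$, do nothing. Otherwise require the next $M$ points to fall in $B(y,\delta)$. During this stage some mean is always within $d+\delta$ of $y$, so any mean receiving a point is within $d+3\delta$ of $y$. The existing guards are farther than $d+\alpha/2$ from $y$. None of them is ever nearest to a new point, and the two chains therefore make the same moves. There are two cases.

(i) Suppose $d<\alpha/8$. There is no birth, and the means receiving points stay within $\alpha/2$ of $y$. Make $y$ an anchor, with these means as its guards.

(ii) Suppose $d\ge\alpha/8$, so that $d/M\ge5\delta$. If the first point causes a birth, the new mean receives all the rest. If not, the first point joins a mean of weight less than $M$, at a distance $r\le\min(R,d+\delta)$. From then on this mean is within $(1-1/M)r+2\delta$ of every point of $B(y,\delta)$. This is at most $R$ and less than $d-\delta$, so again one mean receives all $M$ points. Make its final position, which is within $d$ of $y$, an anchor, with this mean as its guard.

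Let $x'$ be the final state of the first chain. We claim that $d(z,x')\ge R/3$. A stage is carried out only if $|y-z|>d+\alpha$. A mean born in it has $d>R-\delta$ and stays within $\delta$ of $y$, so it satisfies the claim. If an original mean $x_j$ is moved, then $|y-x_j|<|y-z|$. The segment from $x_j$ to $y$ then consists of points nearer to $x_j$ than to $z$, and all such points are farther than $R/2$ from $z$. The mean stays within $\delta$ of this segment, and the claim follows. Integrating over $B(z,R/9)$, we conclude that

$$W(x'\cup\{z\})\le W(x')-\mu(R/9)R^2/27=W(x')-4\eta. \tag{3.5}$$

Next, each $y_i$ has an anchor within $d(y_i,x'\cup\{z\})+\alpha$. This is clear if the point of $x'\cup\{z\}$ nearest to $y_i$ is $z$ or a guard. Otherwise that point was in the same place at stage $i$, and the assertion follows from the outcome of that stage.

Now give the second chain any $T$ further points of $\Omega$. Among the guards of each anchor there is one, of weight $w$ say, which receives at most $wT/M$ of them. It moves at most $\Delta T/M\le\alpha/2$. Thus every anchor keeps a mean within $\alpha$, and every $\xi\in\Omega$ keeps a mean within $d(\xi,x'\cup\{z\})+4\alpha$. By (3.5), throughout these $T$ steps,

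$$W\le W(x')-4\eta+8\alpha\Delta\le W(x')-3\eta. \tag{3.6}$$

Independent observations meet the requirements of all $m$ stages with probability at least $\rho_1=\mu(\delta)^{mM}$. If $P_x[\sup_tW_t>v]<\rho_1/2$, then with probability at least $\rho_1/2$ they meet them and also give $W(x')\le v$. In that case (3.6) and lemma 5 show that $P_{x+z}[L\le v-2\eta]\ge\mu(\delta)^M\rho_1/4$. Taking this last number for $\rho$ proves the lemma.

Return to the original chain, and let $\mathcal F_n$ be its history up to time $n$. Fix a rational $v$. By the dominated convergence theorem for conditional expectations, a.s. on the event $[v-2\eta<L<v]$ we have

$$P\big[\sup_{t\ge n}W_t>v\,\big|\,\mathcal F_n\big]\to0,\qquad P[L\le v-2\eta\,|\,\mathcal F_{n+1}]\to0. \tag{3.7}$$

By lemma 6, one of these probabilities is at least $\rho$ whenever there is a birth at time $n+1$. So on this event the births are a.s. finite in number. The events for different rational $v$ cover the sample space, and theorem 3 is proved for $C=0$.

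3.3. *Proof for $0<C\le C_0$.* After each complete step the means are at least $C$ apart, so their number is at most some $k^*$. Put $\lambda=R^2\mu(R/4)/4$. Choose an integer $M\ge2$ with $(k^*+2)R^2/M\le\lambda/16$, and put $\delta=C/(8M)$. Call a mean *heavy* if its weight is at least $M$, and *light* otherwise. With $x^+$ the set of heavy means, define

$$U=\int\min(d(\xi,x^+),R)^2\,dp(\xi),\qquad\Phi=U+\lambda\,\#\{\text{means}\}+\frac\lambda4\,\#\{\text{light means}\}, \tag{3.8}$$

where $U=R^2$ if there is no heavy mean. After a complete step, $0\le\Phi\le R^2+2\lambda k^*$. Three kinds of event lower $\Phi$ by at least $\lambda/4$.

(i) A merger replaces each heavy mean involved by a heavy mean within $C$ of it. It raises $U$ by at most $2RC\mu^*\le\lambda/2$, removes one mean, and does not increase the number of light means.

(ii) The moves of a light mean leave $\Phi$ unchanged until it becomes heavy. Then $\Phi$ falls by at least $\lambda/4$.

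(iii) Suppose a birth at $z$ is followed by points of $B(z,\delta)$ until the new mean is heavy. No merger occurs. On $B(z,R/4)$ the integrand of $U$ falls from at least $(3R/4)^2$ to at most $(3R/8)^2$. The total change in $\Phi$ is at most $\lambda-27\lambda/16$.

Call a step *ordinary* if its point joins a heavy mean. A *run* is a sequence of ordinary steps, stopped just before a merger is made or a point of another kind takes effect. We first bound the change of $U$ in a run.

For a heavy mean $x_j$ of weight $w_j$, put $\gamma_j=1/(w_j+1)$. Let $V_j$ be the set of points within $R$ of $x_j$ for which it is the nearest heavy mean, and let $V_j'\subset V_j$ be the set of points which would actually join it. Put $a_j=\int_{V_j}(\xi-x_j)\,dp(\xi)$. A point $z\in V_j'$ changes $U$ by at most $-2\gamma_j\,a_j\cdot(z-x_j)+\gamma_j^2R^2$. The integral of this over $V_j'$ is at most

$$-2\gamma_j|a_j|^2+\frac{2R^2}M\,p(V_j\setminus V_j')+\gamma_j^2R^2p(V_j'). \tag{3.9}$$

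The sets $V_j\setminus V_j'$ are disjoint, and a point in any of them ends the run. The sum of their probabilities over a run thus has expectation at most 1. The sum of $\gamma_j^2$ over the moves actually made is at most $k^*/M$.

Let $U_0$ be the initial value of $U$. Let $U_1$ be its value when the run stops, or zero if the run never stops. By (3.9) and Fatou's lemma, $EU_1\le U_0+\lambda/16$. Since $U_1\ge0$ and $U_0\le R^2$, Markov's inequality gives

$$P[U_1\le U_0+\lambda/8]\ge\lambda/(16R^2+2\lambda). \tag{3.10}$$

If a run stops at a merger, (i) applies. If it stops at a birth, (iii) applies with conditional probability at least $\mu(\delta)^M$. Suppose it stops at a point $z$ which joins a light mean at distance $r\le R$. All other means are at least $r'=\max(r,C/2)$ from $z$, and this mean moves to within $(1-1/M)r'$ of $z$. Since $r'/M\ge4\delta$ and $r'\le R$, it receives any further points of $B(z,\delta)$ until it becomes heavy or a merger is due. So with conditional probability at least $\mu(\delta)^M$, either (i) or (ii) occurs before any other change in $\Phi$.

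We have found a $\rho>0$ such that, from every state and with probability at least $\rho$, either the next run never stops or the chain reaches a state in which $\Phi$ is lower by $\lambda/8$. The latter can happen only a bounded number of times in succession. The probability that some run never stops is therefore bounded away from zero, uniformly over states. By Lévy's zero-one law it equals one. This completes the proof of theorem 3.

3.4. *Remarks.* Under the conditions of theorem 3 the program eventually becomes the ordinary k-means process, with a random number $k$ of groups. By the conditional Borel–Cantelli lemma, the probability of the region farther than $R$ from all means tends to zero. Hence $\limsup W\le R^2$ a.s.

Suppose in addition that $\Omega$ is a convex body, on which $p$ has a density bounded above and away from zero. Then $C_0\ge cR$ for all $R\le\Delta$. With $C=cR$, the final number of groups satisfies $k\le KR^{-N}$, and so $\limsup W\le KW_k^*$ a.s. Here the constants depend only on $p$, and there is no restriction on $N$.

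No positive value of $C$ serves for all distributions. Given $C>0$ and $R$, take on $[0,3R]$ a density proportional to $e^{-t/\ell}$, where $\ell<r=\min(C/2,R)$. Suppose that births, and hence mergers, cease. If one mean remains, it converges to $Ez<R$, and a later point beyond $2R$ causes a birth. If several remain, the rightmost mean collects the points of an interval whose left end is at least $r$ to its left. It receives infinitely many points, each with conditional expectation at least $r-\ell$ to its left. The steps $1/(w+1)$ have infinite sum and summable squares, so this mean tends to $-\infty$, which is impossible. For this distribution, births and mergers go on forever with probability one.

## REFERENCES

[1] M. Ackerman and S. Dasgupta, "Incremental clustering: the case for extra clusters," *Advances in Neural Information Processing Systems*, Vol. 27 (2014); arXiv:1406.6398.

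[2] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, Vol. 12 (1974), pp. 239–252.

[3] L. Bottou and Y. Bengio, "Convergence properties of the K-means algorithms," *Advances in Neural Information Processing Systems*, Vol. 7 (1995), pp. 585–592.

[4] S. Dasgupta, G. Mahajan, and G. So, "Convergence of online k-means," arXiv:2202.10640, 2022.

[5] S. Dereich, M. Scheutzow, and R. Schottstedt, "Constructive quantization: approximation by empirical measures," *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 49 (2013), pp. 1183–1203.

[6] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Ann. Math. Statist.*, Vol. 40 (1969), pp. 40–50.

[7] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, Vol. 23 (2013), pp. 532–569.

[8] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inform. Theory*, Vol. 52 (2006), pp. 1562–1575.

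[9] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, Vol. 35 (2025); arXiv:2412.15044, formulas (3) and (6).

[10] B. Kulis and M. I. Jordan, "Revisiting k-means: new algorithms via Bayesian nonparametrics," *Proceedings of the 29th International Conference on Machine Learning*, 2012.

[11] E. Liberty, R. Sriharsha, and M. Sviridenko, "An algorithm for online k-means clustering," *Proceedings of ALENEX*, 2016, pp. 81–89.

[12] J. MacQueen, "Some methods for classification and analysis of multivariate observations," *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 1967, pp. 281–297.

[13] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, Vol. 11 (2010), pp. 19–60.

[14] B. Moore, "ART 1 and pattern clustering," *Proceedings of the 1988 Connectionist Models Summer School*, Morgan Kaufmann, 1989, pp. 174–185.

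[15] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, Vol. 173 (2000), pp. 361–400.

[16] G. Pagès, *Numerical Probability*, Cham, Springer, 2018.

[17] D. Sculley, "Web-scale k-means clustering," *Proceedings of the 19th International Conference on World Wide Web*, 2010, pp. 1177–1178.

[18] C. Tang and C. Monteleoni, "Convergence rate of stochastic k-means," *Proceedings of AISTATS*, 2017; arXiv:1610.04900.
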